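# A SHORT PROOF OF WEAK CONVERGENCE FOR EMPIRICAL PROCESSES OF LOCALLY DEPENDENT ARRAYS

Claude

*Autonomous unpublished manuscript*

Consider an array of $[0,1]$-valued random variables whose $n$-th row is $(m-1)$-dependent and identically distributed, with $m=m(n)=o(n)$. Einmahl and Ruymgaart proved that its empirical process, scaled by $\sqrt{n/(2m-1)}$, has a Gaussian weak limit, provided that the marginal c.d.f.'s converge uniformly and the locally averaged bivariate c.d.f.'s converge pointwise. We give a short, self-contained proof under the same assumptions. It rests on a fourth moment bound derived from the reflection principle for simple random walk. No exponential inequality, Poissonization, chaining, or tightness criterion is used.

*Key words:* local dependence, empirical process, symmetrization, reflection principle, weak convergence.

*AMS Subject Classification:* Primary 62G30, secondary 60F05, 60F17.

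## 1. Introduction and Motivation

Truncating a time series, for instance a linear process, often produces variables that are independent as soon as their indices differ by at least $m$. For the truncation error to vanish, $m$ has to grow with the sample size $n$. This leads to the locally dependent arrays of Section 2, in which $m/n\to0$ and nothing is assumed about the dependence at shorter distances.

Row sums of such arrays are well understood: see Berk [1], Romano and Wolf [12], and Janson [9]. Their empirical process was treated by Einmahl and Ruymgaart [7]. The main result there, Theorem 5.1, gives weak convergence in $D([0,1])$ for identically distributed rows whose marginal c.d.f.'s and locally averaged bivariate c.d.f.'s converge as in Assumption 5.1 below. Most of the work lies in tightness. It is derived from an exponential fluctuation inequality, which in turn depends on a Poisson comparison inequality from Einmahl [6]. We know of no later proof of the theorem. The general theory of sums of independent processes (van der Vaart and Wellner [13], Section 2.11) offers another possible route, but it relies on entropy bounds and chaining. For i.i.d. samples, Marckert [10] gave a simple proof based on Poissonization and the invariance principle for random walks.

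The point of this paper is that a fourth moment suffices. On an interval of probability $p$, the fourth moment of the maximal fluctuation of the scaled process is at most
$$96\,p\,(p+m/n).$$
Summed over the cells of a fine partition, these bounds remain small. The process is therefore uniformly close to a step process, and only a finite-dimensional limit theorem is left to prove.

The individual devices are known. The splitting of a row into $m$ independent subsamples is due to Hoeffding [8] and is used in Chanda and Ruymgaart [4] and in [7]. Symmetrization followed by reflection is classical; see Marcus and Zinn [11] for symmetrization with non-identically distributed variables. The deletion of separating blocks goes back to Bernstein [2] and also appears in [7]. Approximation by step processes follows Billingsley [3], Theorem 4.2, and Dehling, Durieu and Volný [5]. Our contribution is their combination into an elementary proof.

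Section 3 contains a central limit theorem for bounded arrays, Section 4 the fourth moment bound, and Section 5 the main theorem. Apart from basic facts about weak convergence and Gaussian families, we use only Lindeberg's theorem for independent summands and the reflection principle. The exponential inequality of [7] and its central limit theorem for unbounded variables are neither needed nor reproved.

## 2. Locally Dependent Arrays

Let $m=m(n)\in\{1,\dots,n\}$ satisfy $m/n\to0$. Following [7], we call $\{X_{n,i}: 1\le i\le n,\ n\in\mathbb N\}$ *locally dependent of order* $m$ if, for all $n$ and $k$, the families $(X_{n,i})_{i\le k}$ and $(X_{n,i})_{i\ge k+m}$ are independent. By induction, groups of variables in a row are mutually independent whenever each group begins at least $m$ places after the previous one ends.

Put $b_n=\sqrt{n(2m-1)}$, so that $b_n^2\ge nm$. For an interval $I$ write $I_t=I\cap(-\infty,t]$ and
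$$F_n\{I\}=\frac1n\sum_{i=1}^n\mathbf P\{X_{n,i}\in I\},\qquad \mathcal G_n\{I\}=\frac1{b_n}\sum_{i=1}^n\big(\mathbf 1\{X_{n,i}\in I\}-\mathbf P\{X_{n,i}\in I\}\big).$$
For $I=(-\infty,t]$ we write $F_n(t)$ and $\mathcal G_n(t)$. If $\widehat F_n$ is the empirical c.d.f. of the $n$-th row, then
$$\mathcal G_n=\sqrt{\frac n{2m-1}}\,(\widehat F_n-F_n).$$
The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$ and the $L^4$-norm by $\|\cdot\|_4$. All suprema over $t$ below involve right-continuous processes and are therefore measurable.

## 3. A Central Limit Theorem for Bounded Arrays

Linear combinations of indicators are bounded, so the following special case of the known limit theorems (see [7], [9]) is all that we need.

**Theorem 3.1.** *Let $\{Y_{n,i}\}$ be locally dependent of order $m$, with $\mathbf EY_{n,i}=0$ and $|Y_{n,i}|\le c$ for a constant $c$. Put $S_n=b_n^{-1}\sum_{i=1}^nY_{n,i}$. If $\mathbf{Var}\,S_n\to\sigma^2\in[0,\infty)$, then $S_n\to_d N(0,\sigma^2)$.*

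*Proof.* Let $q=\lceil(n/m)^{1/4}\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter, and delete every $q$-th block. At most $n/q$ indices are deleted. Let $R_n$ be their contribution to $S_n$. Each $Y_{n,i}$ is correlated with at most $2m-1$ variables of its row, itself included, so
$$\mathbf ER_n^2\le\frac nq\cdot\frac{(2m-1)c^2}{b_n^2}=\frac{c^2}q\to0.$$
Hence $\mathbf{Var}(S_n-R_n)\to\sigma^2$. Moreover, $S_n-R_n$ is a sum of independent centered terms, one for each run of retained blocks, and each term is bounded by $cqm/b_n\le cq\sqrt{m/n}\to0$. Lindeberg's theorem (or Chebyshev's inequality, if $\sigma=0$) gives $S_n-R_n\to_dN(0,\sigma^2)$, and the result follows. □

## 4. A Moment Inequality for the Local Fluctuations

In this section $n$ is fixed, and the variables need not have a common distribution. We begin with the independent case.

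**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be independent real random variables, let $I$ be an interval, and put $\lambda=\sum_i\mathbf P\{\xi_i\in I\}$. Then*
$$U:=\sup_t\Big|\sum_{i=1}^N\big(\mathbf 1\{\xi_i\in I_t\}-\mathbf P\{\xi_i\in I_t\}\big)\Big|\qquad\textit{satisfies}\qquad \mathbf EU^4\le96\,\lambda(\lambda+1).$$

*Proof.* Put $f_i(t)=\mathbf 1\{\xi_i\in I_t\}$. Take copies $f_i'$ of the $f_i$ and fair random signs $\varepsilon_i$, independent of each other and of the $\xi_i$. Jensen's inequality, the symmetry of the independent processes $f_i-f_i'$, and Minkowski's inequality give in turn
$$\|U\|_4\le\Big\|\sup_t\Big|\sum_i(f_i-f_i')(t)\Big|\Big\|_4=\Big\|\sup_t\Big|\sum_i\varepsilon_i(f_i-f_i')(t)\Big|\Big\|_4\le2\|V\|_4,$$
where $V=\sup_t|\sum_i\varepsilon_if_i(t)|$.

Condition on the $\xi_i$. Let $K$ of them lie in $I$, and list these in increasing order, breaking ties by index. Their signs, read in this order, are the steps of a simple random walk $0=W_0,W_1,\dots,W_K$. Every sum $\sum_i\varepsilon_if_i(t)$ is a position of this walk, so $V\le\max_k|W_k|$. The reflection principle gives $\mathbf P\{\max_k|W_k|\ge x\}\le2\,\mathbf P\{|W_K|\ge x\}$ for $x>0$. Thus the conditional expectation of $V^4$ is at most $2\,\mathbf EW_K^4=2(3K^2-2K)\le6K^2$.

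Finally, $K$ is a sum of independent indicators with total mean $\lambda$, so $\mathbf EK^2\le\lambda^2+\lambda$. Hence $\mathbf EU^4\le16\cdot6\,\lambda(\lambda+1)$. □

**Theorem 4.1.** *For a locally dependent array of order $m$ and an interval $I$ with $F_n\{I\}=p$,*
$$\mathbf E\sup_t|\mathcal G_n\{I_t\}|^4\le96\,p\Big(p+\frac mn\Big).\tag{4.1}$$

*Proof.* Split the row into $m$ classes according to the residue of $i$ modulo $m$. The variables within a class are independent. Let $U_j$ and $\lambda_j$ be the quantities of Lemma 4.1 for the $j$-th class. Then $b_n\sup_t|\mathcal G_n\{I_t\}|\le\sum_jU_j$ and $\sum_j\lambda_j=np$.

The function $g(x)=(96\,x(x+1))^{1/4}$ is concave on $[0,\infty)$, being a multiple of the square root of the geometric mean of $x$ and $x+1$. By Minkowski's inequality and the lemma,
$$b_n\Big\|\sup_t|\mathcal G_n\{I_t\}|\Big\|_4\le\sum_{j=1}^mg(\lambda_j)\le m\,g\Big(\frac{np}m\Big)=\sqrt{nm}\,\Big(96\,p\Big(p+\frac mn\Big)\Big)^{1/4}.$$
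Since $b_n\ge\sqrt{nm}$, this proves (4.1). □

**Remark 4.1.** Minkowski's inequality allows any dependence between the classes, which is why no information about their joint distribution is required. Its cost is absorbed by the factor $2m-1$ in $b_n^2$.

## 5. Weak Convergence of the Empirical Process

The hypotheses are those of [7], Theorem 5.1.

**Assumption 5.1.** The array is locally dependent of order $m$ and takes values in $[0,1]$. All variables in the $n$-th row have c.d.f. $F_n$, and for some c.d.f. $F$
$$\|F_n-F\|\to0.\tag{5.1}$$
For some function $H$ and all $s,t\in[0,1]$,
$$\frac1{n(2m-1)}\sum_{|i-j|<m}\mathbf P\{X_{n,i}\le s,\ X_{n,j}\le t\}\to H(s,t).\tag{5.2}$$

**Theorem 5.1** (Einmahl and Ruymgaart [7]). *Under Assumption* 5.1 *there is a centered Gaussian process $\mathcal G$, with paths in $D([0,1])$ and covariance function*
$$\Gamma(s,t)=H(s,t)-F(s)F(t),$$
*such that $\mathcal G_n\to_d\mathcal G$ in the Skorokhod $\mathcal J_1$-topology. If $F$ is continuous, then almost all paths of $\mathcal G$ are continuous.*

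*Proof.* **Finite-dimensional distributions.** There are $b_n^2-m(m-1)\sim b_n^2$ pairs $(i,j)$ with $|i-j|<m$. By (5.1) and (5.2),
$$\mathbf E\,\mathcal G_n(s)\mathcal G_n(t)=\frac1{b_n^2}\sum_{|i-j|<m}\big(\mathbf P\{X_{n,i}\le s,X_{n,j}\le t\}-F_n(s)F_n(t)\big)\to\Gamma(s,t).\tag{5.3}$$
So $\Gamma$ is nonnegative definite, and there is a centered Gaussian family $(Z(t))_{t\in[0,1]}$ with covariance $\Gamma$. Apply Theorem 3.1 to
$$Y_{n,i}=\sum_{v=1}^k a_v\big(\mathbf 1\{X_{n,i}\le t_v\}-\mathbf P\{X_{n,i}\le t_v\}\big),$$
for arbitrary $a_v\in\mathbb R$ and $t_v\in[0,1]$. By the Cramér–Wold device, the finite-dimensional distributions of $\mathcal G_n$ converge to those of $Z$. In particular,
$$\mathbf E\varphi(Z)\le\liminf_n\mathbf E\varphi(\mathcal G_n)\tag{5.4}$$
for every nonnegative continuous function $\varphi$ of finitely many coordinates.

**Approximation by step functions.** For $r\in\mathbb N$ let $T_r$ consist of $0$, $1$, and the quantiles $\min\{t\in[0,1]:F(t)\ge k2^{-r}\}$, $0<k<2^r$. Then $T_r\subset T_{r+1}$. Call an open interval $I=(a,b)$ between neighboring points of $T_r$ a *gap*. Since a gap contains none of these quantiles, (5.1) gives
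$$F_n\{I\}\to F(b-)-F(a)\le2^{-r}.$$
For any function $x$ on $[0,1]$ define the step function $x^{(r)}\in D([0,1])$ by
$$x^{(r)}(t)=x\big(\max(T_r\cap[0,t])\big).$$
The difference $\mathcal G_n(t)-\mathcal G_n^{(r)}(t)$ vanishes on $T_r$ and equals $\mathcal G_n\{I_t\}$ on a gap $I$. Bound the maximum over the gaps by the sum, and use (4.1) and $\sum_IF_n\{I\}\le1$. This yields
$$\limsup_n\mathbf E\|\mathcal G_n-\mathcal G_n^{(r)}\|^4\le96\limsup_n\Big(\max_IF_n\{I\}+\frac mn\Big)\le96\cdot2^{-r}.\tag{5.5}$$

**The limit process.** By (5.4) and (5.5), for every finite $T\subset[0,1]$,
$$\mathbf E\max_{t\in T}|Z(t)-Z^{(r)}(t)|^4\le96\cdot2^{-r}.\tag{5.6}$$
For $T=T_{r+1}$ this reads $\mathbf E\|Z^{(r+1)}-Z^{(r)}\|^4\le96\cdot2^{-r}$. Hence $\sum_r\mathbf E\|Z^{(r+1)}-Z^{(r)}\|<\infty$, and almost surely $Z^{(r)}$ converges uniformly to a process $\mathcal G$ with paths in $D([0,1])$. For $T=\{t\}$, (5.6) shows that $\mathcal G(t)=Z(t)$ almost surely. Thus $\mathcal G$ is centered Gaussian with covariance $\Gamma$.

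**Convergence.** The Skorokhod metric $d$ satisfies $d(x,y)\le\|x-y\|$. Let $h$ be a bounded function on $D([0,1])$ with $|h(x)-h(y)|\le d(x,y)$. Then $h(x^{(r)})$ is a bounded continuous function of $(x(t))_{t\in T_r}$, so $\mathbf Eh(\mathcal G_n^{(r)})\to\mathbf Eh(Z^{(r)})$. Together with (5.5) this gives
$$\limsup_n|\mathbf Eh(\mathcal G_n)-\mathbf Eh(\mathcal G)|\le(96\cdot2^{-r})^{1/4}+|\mathbf Eh(Z^{(r)})-\mathbf Eh(\mathcal G)|.$$
The right side tends to $0$ as $r\to\infty$, by bounded convergence. Since bounded Lipschitz functions determine weak convergence, $\mathcal G_n\to_d\mathcal G$.

**Continuity.** As a uniform limit of the $Z^{(r)}$, the process $\mathcal G$ can jump only on the fixed countable set $\bigcup_rT_r$. For $s<t$, (4.1) with $I=(s,t]$ and (5.4) give
$$\mathbf E(\mathcal G(t)-\mathcal G(s))^4\le96\,(F(t)-F(s))^2.$$
If $F$ is continuous, let $s\uparrow t$. Fatou's lemma shows that $\mathcal G(t-)=\mathcal G(t)$ almost surely for each fixed $t>0$. So, almost surely, there is no jump on that countable set either. □

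**Remark 5.1.** The common distribution within a row and condition (5.2) were used only to obtain (5.3). The same proof therefore covers $[0,1]$-valued locally dependent arrays with unequal marginals. It suffices that the average c.d.f.'s $F_n$ of Section 2 satisfy (5.1) and that $\mathbf E\,\mathcal G_n(s)\mathcal G_n(t)$ converges for all $s,t$. The limit of these covariances then takes the place of $\Gamma$.
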